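\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{bigthm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{ex}[lem]{Example}

\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\operatorname{conv}}

\title[Small sphere links and maximal dimension]{Stable Hyperplane Codes with Small Sphere Links and Maximal Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The spherical links in the polar complex of a stable hyperplane code give a lower bound $s$, equal to the VC dimension of the code, on the least dimension $d$ of a stable realization. Apart from the full code, a stable hyperplane code on $n\ge2$ neurons has $d\le n-1$. For every $n\ge6$ we construct one with $s=5$ and $d=n-1$, and for every $n\ge16$ one with $s=2$ and $d>n-2\sqrt n-6$. In the second family, deleting any one of more than $n-2\sqrt n-6$ specified neurons lowers $d$ to at most $21$.
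\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A \emph{code} on $n$ neurons is a family of subsets of $[n]=\{1,\dots,n\}$, read as the groups of neurons that can fire together. If each neuron fires on one side of a hyperplane, and the stimulus ranges over an open convex set $X\subseteq\R^d$, the result is a \emph{hyperplane code}. This is the model of a one-layer feedforward network used in \cite{GI}. Itskov, Kunin and Rosen \cite{IKR} studied the \emph{stable} case, in which the hyperplanes meet generically inside $X$, by means of the polar complex of the code. They observed that the spherical links of this complex bound $d$ from below, and they gave a code on three neurons for which the bound is $1$ and the true dimension is $2$. This leads to our question: how large a dimension can a stable hyperplane code require if all of its spherical links are small?

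Stable hyperplane codes also appear as the realizable lopsided sets of Lawrence \cite{Law} and among the realizable complexes of oriented matroids \cite{BCK,KLR}. In that literature the sphere link bound $s$ is the VC dimension. Chalopin, Chepoi and Knauer \cite{CCK} record the inequalities $s\le d\le n$, realize trees (the case $s=1$) in the plane, and show that simplicial complexes can require $d=2s$. We know of no larger gap in the literature. Alon, Moran and Yehudayoff \cite{AMY} found maximum classes of VC dimension two with sign rank $\Omega(\sqrt n/\log n)$, but to our knowledge these are not known to be hyperplane codes. Jeffs \cite{Jef} obtained large embedding dimensions in the different setting of arbitrary open convex sets.

We show that $d=n-1$, the largest value possible for a code other than $2^{[n]}$, occurs with $s=5$ for every $n\ge6$, and that $d=n-O(\sqrt n)$ occurs with $s=2$. Section~\ref{S:background} fixes notation and describes codes by polytopes. Section~\ref{S:obstructions} introduces the \emph{cycle obstruction}, which forces the functions defining the hyperplanes to be linearly independent. The main results are stated in Section~\ref{S:main} and discussed in Section~\ref{S:discussion}. The constructions that prove them occupy Section~\ref{S:proofs}.

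\section{Background}\label{S:background}

\subsection{Stable codes and sphere links}

Let $V$ be a finite set of neurons.

\begin{defn}[\cite{IKR}]
A \emph{stable arrangement} $(f,X)$ in $\R^d$ consists of a nonempty open convex set $X$ and non-constant affine functions $f=(f_e)_{e\in V}$ such that, at each $x\in X$, the functions that vanish at $x$ have linearly independent gradients. It is a \emph{stable realization} of the code
\[ \C=\bigl\{\{e\mid f_e(x)>0\} \bigm| x\in X\bigr\}\subseteq 2^V, \]
and $\C$ is then a \emph{stable hyperplane code}. We write $d(\C)$ for the least dimension of a stable realization.
\end{defn}

\emph{Deleting} a neuron $e$ replaces $\C$ by $\{\sigma\setminus\{e\}\mid\sigma\in\C\}$. This amounts to forgetting $f_e$, so it preserves stability and does not increase $d(\C)$.

The \emph{polar complex} $\Gamma(\C)$ has one facet $\sigma\sqcup\overline{V\setminus\sigma}$ for each $\sigma\in\C$. For a stable hyperplane code, the link of a non-maximal face is either collapsible or a sphere $\Gamma(2^\tau)$ \cite[Theorem 2]{IKR}. The \emph{sphere link dimension} $s(\C)$ is the largest $|\tau|$ such that $\Gamma(2^\tau)$ is a link. The bound of \cite[Section 6.2]{IKR} is $s(\C)\le d(\C)$.

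It is convenient to record spherical links by vectors. A \emph{completion} of $v\in\R^V$ is a set $\sigma$ with
\[ \{e\mid v_e>0\}\subseteq\sigma\subseteq\{e\mid v_e\ge0\}. \]
Let $K(\C)$ be the set of vectors all of whose completions belong to $\C$. A vector with zero set $\tau$ lies in $K(\C)$ exactly when its nonzero signs form a face with link $\Gamma(2^\tau)$. Hence $s(\C)$ is the largest number of zeros of a vector in $K(\C)$. The next fact is standard; compare \cite{Law} and \cite[Section 3.3]{IKR}.

\begin{lem}\label{L:signs}
Let $(f,X)$ be a stable realization of $\C$. Then $f(X)\subseteq K(\C)$, and for each $v\in K(\C)$ there is a point $\hat v\in X$ such that $f(\hat v)$ has the same signs as $v$, zeros included.
\end{lem}

\begin{proof}
By stability, a small motion of $x$ gives any prescribed signs to the functions that vanish at $x$. This proves the first claim, and also the second when $v$ has no zeros. Now induct on the number of zeros. If $v_e=0$, the two vectors obtained by setting $v_e=\pm1$ lie in $K(\C)$. Join the corresponding points of $X$ by a segment, and let $\hat v$ be the point on it where $f_e=0$.
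\end{proof}

Thus $s(\C)$ is the largest number of hyperplanes through a point of $X$. Applying the lemma to subarrangements shows that $s(\C)$ is also the VC dimension of $\C$.

\subsection{The code of a polytope}

For a polytope $P\subset\R^V$, let $\C(P)$ be the set of all completions of points of $P$, and let $z(P)$ be the largest number of zeros of a point of $P$.

A \emph{sign cone} is a subset of $\R^V$ defined by conditions $v_e\ge0$, $v_e\le0$ or $v_e=0$ on some of the coordinates. Distances are measured in the maximum norm. We call $\varepsilon>0$ a \emph{margin} for $P$ if every sign cone that comes within $\varepsilon$ of $P$ meets $P$. Margins exist, because $P$ is compact and the finitely many sign cones are closed. A margin for $P$ is also one for its coordinate projections.

If $v$ is within a margin of $P$, then the smallest sign cone containing $v$ meets $P$. Consequently $v$ has at most $z(P)$ zeros, and all its completions belong to $\C(P)$.

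\begin{lem}\label{L:polytope}
Let $P\subset\R^V$ be a nonempty polytope. Then $\C(P)$ is a stable hyperplane code with $s(\C(P))=z(P)$, and every sign cone that meets $K(\C(P))$ meets $P$.

Moreover, $\C(P)$ has a stable realization in every affine subspace $Y\supseteq P$ on which the coordinates are non-constant and any $z(P)$ of them have independent gradients. In particular, if $z(P)\ge1$ then
\[ d(\C(P))\le\dim P+z(P). \]
\end{lem}

\begin{proof}
Let $Y$ be such a subspace, for instance $\R^V$. Let $X$ be the open $\varepsilon$-neighborhood of $P$ in $Y$, where $\varepsilon$ is a margin, and let the $f_e$ be the coordinates. Points of $X$ have at most $z(P)$ zeros, so the arrangement is stable. Its code is contained in $\C(P)$ by the choice of $\varepsilon$, and contains $\C(P)$ by Lemma~\ref{L:signs}. The same lemma gives $s(\C(P))=z(P)$, and shows that a sign cone meeting $K(\C(P))$ meets $X$, hence $P$.

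For the last claim, identify $V$ with a set of real numbers. Obtain $Y$ by adding to the affine hull of $P$ the space of value vectors of polynomials of degree less than $z(P)$.
\end{proof}

\begin{prop}\label{P:upper}
If $\C\ne2^V$ is a stable hyperplane code on $n\ge2$ neurons, then $d(\C)\le n-1$.
\end{prop}

\begin{proof}
In a stable realization, choose one point $x_\sigma$ producing each codeword $\sigma$, and let $P$ be the convex hull of the vectors $f(x_\sigma)$. Lemma~\ref{L:signs} gives $\C(P)=\C$ and $0\notin P$. So some linear functional $\phi$ is positive on $P$, and we may take all its coefficients to be nonzero. Rescale the vectors $f(x_\sigma)$ to lie in $Y=\{\phi=1\}$. This does not change the sign patterns in their convex hull. Any $n-1$ coordinates have independent gradients on $Y$, so Lemma~\ref{L:polytope} applies.
\end{proof}

\begin{ex}\label{Ex:tripod}
The triangle with vertices $(0,-1,-1)$, $(-1,0,-1)$ and $(-1,-1,0)$ has $z(P)=1$ and $\C(P)=\{\varnothing,1,2,3\}$. This is the code of \cite{IKR} with $s=1$ and $d=2$.
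\end{ex}

\section{Obstructions to low dimension}\label{S:obstructions}

A code can dictate the order in which a segment crosses two hyperplanes. Each such order is an inequality between two ratios, and we will arrange these inequalities around a cycle. Forced crossing orders were used for convex codes in \cite{JLY}, and deriving multiplicative inequalities from signs is the principle behind the final polynomials of \cite{BR}.

\subsection{Forced crossing orders}

\begin{defn}\label{D:precedes}
Let $u,b\in K(\C)$, and let $i\ne i'$ be neurons with $u_i,u_{i'}<0<b_i,b_{i'}$. We say that \emph{$i$ precedes $i'$ from $u$ to $b$} if there is a set $J$ of neurons, on which both $u$ and $b$ are nonnegative, such that $K(\C)$ misses the sign cone
\[ \{v\mid v_e\ge0\text{ for } e\in J,\quad v_i=0,\quad v_{i'}\ge0\}. \]
\end{defn}

When $\C=\C(P)$, Lemma~\ref{L:polytope} allows us to test this condition on $P$ alone.

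\begin{lem}\label{L:ratio}
Suppose that $i$ precedes $i'$ from $u$ to $b$. In every stable realization of $\C$, any points $\hat u,\hat b$ as in Lemma~\ref{L:signs} satisfy
\[ \frac{f_{i'}(\hat b)}{f_i(\hat b)}<\frac{f_{i'}(\hat u)}{f_i(\hat u)}. \]
\end{lem}

\begin{proof}
The functions indexed by $J$ are nonnegative on the segment from $\hat u$ to $\hat b$. Hence $f_{i'}<0$ at the point of the segment where $f_i=0$. At that point $f$ is a positive multiple of $f_i(\hat b)f(\hat u)-f_i(\hat u)f(\hat b)$, so
\[ f_i(\hat b)f_{i'}(\hat u)<f_i(\hat u)f_{i'}(\hat b). \]
Divide by the negative number $f_i(\hat b)f_i(\hat u)$.
\end{proof}

\subsection{Cycle obstructions}

\begin{defn}\label{D:cycle}
Label $N\ge2$ of the neurons by $\Z_N$. Let $m$ be another neuron, and let $G$ be a possibly empty set of further neurons. Vectors $q$ and $p^j$ ($j\in\Z_N$) in $K(\C)$ form a \emph{cycle obstruction of size $N+|G|$} if the following hold.
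\begin{enumerate}[label=(\alph*),leftmargin=*]
\item All of them vanish on $G$. The vector $q$ is negative on $\Z_N$, and $p^j_m<q_m=0$ for every $j$.
\item For all $i\ne j$ in $\Z_N$, either $p^j_i=0>p^j_{i+1}$, or there is $b\in K(\C)$ such that $i$ precedes $i+1$ from $p^j$ to $b$, while $i+1$ precedes $i$ from $q$ to $b$.
\end{enumerate}
\end{defn}

\begin{bigthm}[Cycle bound]\label{T:cycle}
If a stable hyperplane code $\C$ has a cycle obstruction of size $N+|G|$, then $d(\C)\ge N+|G|$.
\end{bigthm}

\begin{proof}
Take a stable realization in $\R^d$, choose points $\hat q$ and $\hat p^j$ by Lemma~\ref{L:signs}, and put $y^j_i=f_i(\hat p^j)/f_i(\hat q)$. We claim that
\begin{equation}\label{eq:ascent}
y^j_i<y^j_{i+1}\qquad\text{whenever } i\ne j.
\end{equation}
In the first case of (b), we have $y^j_i=0<y^j_{i+1}$. In the second, two applications of Lemma~\ref{L:ratio} give
\[ \frac{f_{i+1}(\hat q)}{f_i(\hat q)}<\frac{f_{i+1}(\hat b)}{f_i(\hat b)}<\frac{f_{i+1}(\hat p^j)}{f_i(\hat p^j)}, \]
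which implies \eqref{eq:ascent}.

Now consider a linear relation
\[ \sum_{i\in\Z_N}\lambda_i\frac{f_i}{f_i(\hat q)}+\mu f_m+\sum_{g\in G}\nu_gf_g=0. \]
Changing all signs if necessary, assume $\mu\le0$. Evaluation at $\hat q$ gives $\sum_i\lambda_i=0$. We can therefore write $\lambda_i=\Lambda_{i-1}-\Lambda_i$ with numbers $\Lambda_i\ge0$, one of which, say $\Lambda_j$, is zero. (This choice of $j$ is the one made in the cycle lemma \cite{DM}.) Evaluation at $\hat p^j$ gives
\[ \sum_{i\ne j}\Lambda_i\,(y^j_{i+1}-y^j_i)+\mu f_m(\hat p^j)=0. \]
Every term is nonnegative. By \eqref{eq:ascent} and $f_m(\hat p^j)<0$, all $\Lambda_i$ and $\mu$ vanish. Stability at $\hat q$ then forces $\nu=0$. We have found $N+|G|+1$ independent affine functions on $\R^d$, so $d\ge N+|G|$.
\end{proof}

\begin{ex}
In Example~\ref{Ex:tripod}, take $N=2$, $m=3$ and $G=\varnothing$. The three vertices, in the order listed, serve as $p^2$, $p^1$ and $q$. Theorem~\ref{T:cycle} recovers $d\ge2$.
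\end{ex}

\section{The main results}\label{S:main}

Our two constructions show that a cycle obstruction can involve all or nearly all of the neurons while the spherical links stay small. Let $D(n,k)$ be the maximum of $d(\C)$ over stable hyperplane codes on $n$ neurons with $s(\C)\le k$. By Proposition~\ref{P:upper}, $D(n,k)\le n-1$ for $1\le k<n$.

\begin{bigthm}\label{T:five}
For every $n\ge6$ there is a stable hyperplane code $\C$ on $n$ neurons with $s(\C)=5$ and $d(\C)=n-1$. Hence $D(n,k)=n-1$ whenever $5\le k<n$.
\end{bigthm}

The second construction reaches $s=2$, at the cost of a few auxiliary neurons.

\begin{bigthm}\label{T:two}
Let $r\ge k\ge2$, let $N$ be even with $4\le N\le2\binom rk$, and let $n\ge N+2r+4$. There is a stable hyperplane code $\C$ on $n$ neurons, $N$ of them distinguished, such that
\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item $s(\C)=k$ and $d(\C)\ge N$, and
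\item deleting any one distinguished neuron leaves a code with a stable realization in $\R^{7k+7}$.
\end{enumerate}
\end{bigthm}

Both theorems are proved in Section~\ref{S:proofs}. We draw two consequences of the second.

\begin{cor}\label{C:asymptotic}
For $n\ge16$ we have $n-2\sqrt n-6<D(n,2)\le n-1$. For $k=3,4$ we have $D(n,k)=n-O(n^{1/k})$.
\end{cor}

\begin{proof}
Given $r$, let $N$ be the largest even integer not exceeding $n-2r-4$. For $k=2$ take $r=\lceil\sqrt n-\frac12\rceil$. Then $r^2+r\ge n-\frac14$, so $N\le r^2-r$. Also $N\ge n-2r-5>n-2\sqrt n-6\ge2$, so $N\ge4$. For $k=3,4$ and large $n$, take $r=\lceil kn^{1/k}\rceil$ and use $\binom rk\ge(r/k)^k\ge n$.
\end{proof}

\begin{cor}\label{C:local}
Fix $d\ge21$. There are stable hyperplane codes with $s\le2$, on arbitrarily many neurons, that have no stable realization in $\R^d$ but acquire one when any neuron is deleted.
\end{cor}

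\begin{proof}
Start from Theorem~\ref{T:two} with $k=2$ and $N>d$. Delete neurons for as long as the code stays unrealizable in $\R^d$. By part 2, all $N$ distinguished neurons survive.
\end{proof}

\section{Discussion}\label{S:discussion}

Together with the planar realization of trees \cite{CCK} and Example~\ref{Ex:tripod}, our results give, for large $n$,
\[ D(n,k)=\begin{cases} 2 & \text{if } k=1,\\ n-O(n^{1/k}) & \text{if } k=2,3,4,\\ n-1 & \text{if } 5\le k<n. \end{cases} \]
So the sphere link bound of \cite{IKR} has no converse once two hyperplanes may cross in $X$. Even the assumption that no three hyperplanes meet in $X$ saves at most a lower order term over the trivial bound.

Two natural ways of strengthening that bound also fail on the codes of Theorem~\ref{T:two} with $k=2$. The first is to compute the exact dimension of subpopulations. Every subpopulation of fewer than $N$ neurons omits a distinguished neuron, so it is realizable in $\R^{21}$. The second is to use the sign rank, the least rank of a real matrix whose signs record the codewords. Realize the code with one distinguished neuron deleted in $\R^{21}$, and give that neuron a new coordinate of its own. Every codeword of $\C$ then occurs in an arrangement in $\R^{22}$, so the sign rank is at most $23$. The large dimension comes from having to exclude the non-codewords with a convex set $X$.

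We have not determined $D(n,k)$ exactly for $k=2,3,4$. In particular, we do not know whether $n-D(n,2)$ is bounded. In the proof of Theorem~\ref{T:five} the neurons of the cycle themselves tell the vectors $p^j$ apart. In the proof of Theorem~\ref{T:two} this is done by $k$-subsets of auxiliary neurons, which accounts for the loss of order $n^{1/k}$.

\section{Proofs of Theorem \ref{T:five} and Theorem \ref{T:two}}\label{S:proofs}

In both constructions the neurons in $\Z_N$ form the \emph{cycle}, and the \emph{cycle part} of a vector is its restriction to them.

\subsection{Dimension $n-1$}

For $n=6$, let $P$ be the single point $(0,0,0,0,0,-1)$. Lemma~\ref{L:polytope} and Proposition~\ref{P:upper} give $s=d=5$.

Now let $n=N+5$ with $N\ge2$. The neurons are $\Z_N=\{1,\dots,N\}$, a neuron $m$, and a set $G=\{\gamma_A,\gamma_B,\gamma_0,\gamma_1\}$ of four \emph{gates}. Put
\[ M=4^N,\qquad L=4M^2,\qquad \delta_i(v)=2v_i-v_{i+1}\quad(i\in\Z_N). \]
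The polytope $P$ will be the convex hull of $N+1$ \emph{sources} $q,p^1,\dots,p^N$ and five \emph{targets} $A^0,A^1,B^0,B^1,W$.

The cycle parts of the sources are
\[ q=-\one,\qquad p^j_{j+1}=0,\qquad p^j_{j+1+t}=-4^t\quad(1\le t\le N-1). \]
Thus $\delta_i(q)=-1$, $\delta_j(p^j)=-M/2$, and $\delta_i(p^j)\ge4$ for $i\ne j$.

The cycle parts of the targets are positive. For $c\in\{0,1\}$, set $A^c_1=B^c_1=1$, and for $1\le i<N$ set
\[ \Bigl(\frac{A^c_{i+1}}{A^c_i},\ \frac{B^c_{i+1}}{B^c_i}\Bigr)=\begin{cases}(2,\ 2)&\text{if } i\equiv c \pmod 2,\\ \bigl(\tfrac1{4L},\ L\bigr)&\text{otherwise.}\end{cases} \]
The cycle part of $W$ is $A^*+B^*$, where $A^*_i=L^{-i}$ and $B^*_i=\kappa L^i$. Since $\delta_N(A^*)<0<2L^N-L$, we can choose $\kappa>0$ so that $\delta_N(W)=0$. For $1\le i<i'\le N$ and $\bullet\in\{0,1,*\}$ we have
\begin{equation}\label{eq:steep}
A^\bullet_{i'}\le A^\bullet_i/L\qquad\text{and}\qquad B^\bullet_i\le B^\bullet_{i'}/L,
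\end{equation}
except when $\bullet=c\in\{0,1\}$, $i\equiv c$ and $i'=i+1$. In that case $\delta_i(A^c)=\delta_i(B^c)=0$.

All remaining coordinates are $0$ or $-1$. The coordinate $m$ is $-1$ at each $p^j$, and $0$ at $q$ and at the targets. All gates vanish at the sources. At each target exactly two gates vanish:
\[ A^c:\ \gamma_A,\gamma_c;\qquad B^c:\ \gamma_B,\gamma_c;\qquad W:\ \gamma_A,\gamma_B. \]
These five pairs are distinct, so any two gates select at most one target.

Write a point $v\in P$ as a convex combination of sources and targets, and let $w$ be the total weight of the sources. The cycle part of $v$ is
\[ -y+\alpha+\beta, \]
where $-y$ is the contribution of the sources, $\alpha$ is a nonnegative combination of $A^0,A^1,A^*$, and $\beta$ is one of $B^0,B^1,B^*$. Note that $0\le y_i\le wM$. We say that $p^j$ \emph{leads} if the other sources have total weight less than $w/M$. At most one $p^j$ leads, and
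\begin{align}
y_{j+1}&\ge w/M&&\text{if $p^j$ does not lead},\label{eq:notlead}\\
\delta_i(-y)&\ge 4w(1-1/M)-w/2>0&&\text{if $p^j$ leads and $i\ne j$}.\label{eq:lead}
\end{align}

\begin{lem}\label{L:five}
$z(P)=5$.
\end{lem}

\begin{proof}
Each source has five zeros. Let $v\in P$, and let $Z$ be the set of gates that vanish at $v$. If $w=0$, the cycle part of $v$ is positive and we put $I_\alpha=I_\beta=\varnothing$. Otherwise put
\[ I_\alpha=\{i\in\Z_N\mid v_i=0,\ \alpha_i\ge w/(2M)\}, \]
and define $I_\beta$ in the same way. For $i\in I_\alpha$ we have $w/(2M)\le\alpha_i\le wM$, so two such values differ by a factor less than $L$. By \eqref{eq:steep}, $I_\alpha$ is contained in a pair $\{i,i+1\}$ with $i<N$. It has at most one element if $\alpha$ is a multiple of $A^*$. If $\alpha$ is a multiple of $A^c$ and $I_\alpha=\{i,i+1\}$, then $i\equiv c$. The same statements hold for $I_\beta$ and the vectors $B^\bullet$.

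Call a zero of $v$ outside $Z\cup I_\alpha\cup I_\beta$ \emph{extra}. By \eqref{eq:notlead}, an extra zero on the cycle must be $j+1$, where $p^j$ leads. A zero at $m$ requires all $p^j$ to have weight zero. So there is at most one extra zero. We now count according to $Z$.

\begin{itemize}[leftmargin=*]
\item If $Z=\varnothing$, there are at most $2+2+1$ zeros.
\item If $Z=\{\gamma_A\}$, then $\beta$ is a multiple of $B^*$, and there are at most $1+2+1+1$ zeros. The case $Z=\{\gamma_B\}$ is symmetric.
\item If $|Z|=2$, at most one target has positive weight. Then $|I_\alpha\cup I_\beta|\le2$, and there are at most $2+2+1$ zeros.
\item If $|Z|\ge3$, no target has positive weight, and there are at most $4+1$ zeros.
\end{itemize}

There remains $Z=\{\gamma_c\}$, where the only targets present are $A^c$ and $B^c$. Six zeros would require an extra zero together with $I_\alpha=\{i,i+1\}$, where $i\equiv c$ and $i<N$. Then $w>0$ and $\delta_i(-y)=\delta_i(v)=0$. If the extra zero is $m$, this contradicts $\delta_i(-y)=-w$. If it is $j+1$, then $p^j$ leads and $j+1\ne i+1$, which contradicts \eqref{eq:lead}.
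\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:five}]
Let $\C=\C(P)$. By Lemmas~\ref{L:polytope} and~\ref{L:five}, it is a stable hyperplane code with $s(\C)=5$. We show that the sources form a cycle obstruction. Condition (a) holds by construction.

Let $i\ne j$ and put $l=j+1$, with $i,l\in\{1,\dots,N\}$. If $i=l$, then $p^j_i=0>p^j_{i+1}$. Otherwise $l\notin\{i,i+1\}$. Let $c$ be the parity of $i$, and choose
\[ b=\begin{cases}A^c&\text{if } i+1<l,\\ B^c&\text{if } l<i<N,\\ W&\text{if } i=N.\end{cases} \]
In each case
\begin{equation}\label{eq:target}
\delta_i(b)=0\qquad\text{and}\qquad b_l\le3b_i/L.
\end{equation}
For $A^c$ and $B^c$ the inequality follows from \eqref{eq:steep}. For $W$ we have $1<l<N$, so $W_l\le(A^*_1+B^*_N)/L\le(W_1+W_N)/L=3W_N/L$.

Let $\gamma,\gamma'$ be the gates that vanish at $b$. Both $p^j$ and $b$ are nonnegative on $J=\{\gamma,\gamma',l\}$. Suppose that $v\in P$ is nonnegative on $J$ and has $v_i=0$. The two gates force its cycle part to be $-y+tb$ with $t\ge0$. From $v_i=0$ we get $w>0$ and $tb_i=y_i\le wM$. From $v_l\ge0$ and \eqref{eq:target} we get
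\[ y_l\le tb_l\le3wM/L<w/M. \]
By \eqref{eq:notlead}, $p^j$ leads. Then \eqref{eq:lead} gives $v_{i+1}=-\delta_i(v)=-\delta_i(-y)<0$. Thus $i$ precedes $i+1$ from $p^j$ to $b$.

Next take $J=\{\gamma,\gamma',m\}$. The points of $P$ that are nonnegative on $J$ form the segment from $q$ to $b$. At the point of this segment with $v_{i+1}=0$, we have $2v_i=\delta_i(v)=-w<0$. Thus $i+1$ precedes $i$ from $q$ to $b$, and (b) holds.

Theorem~\ref{T:cycle} gives $d(\C)\ge N+4=n-1$, and Proposition~\ref{P:upper} gives equality.
\end{proof}

\subsection{Smaller sphere links}

The proof of Theorem~\ref{T:two} has three steps. We list the codewords, give a general recipe for polytopes that produce the code or its deletions, and apply the recipe twice. Congruences are modulo $2$, which makes sense on $\Z_N$ because $N$ is even.

For $c\in\{0,1\}$, assign distinct $k$-subsets $S_i$ of an $r$-element set to the $N/2$ indices $i\equiv c$. Use disjoint $r$-element sets for the two parities, and let $R_c=\bigcup_{i\equiv c}S_i$. The \emph{auxiliary} neurons are the elements of $R_0\cup R_1$ and four more, $g_0,g_1,m_0,m_1$. Put $L_c=R_c\cup\{g_c\}$. We say that an index $j\equiv c$ \emph{carries} the neurons in $S_j\cup\{g_{1-c}\}$. Then
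\begin{equation}\label{eq:carry}
\text{if $i\equiv c$, an index $j$ carries a neuron of $L_c\setminus S_i$ if and only if $j\ne i$.}
\end{equation}

This uses at most $N+2r+4$ neurons. Any others will never fire. They correspond to coordinates that are constantly $-1$, which affect neither $z(P)$, nor $\dim P$, nor a cycle obstruction, so we ignore them.

Choose positive vectors $a^0,a^1\in\R^{\Z_N}$ with $a^c_i=a^c_{i+1}$ for $i\equiv c$, the $N$ free values being algebraically independent. Let
\[ T=\conv\{-\one,a^0,a^1\},\qquad T_c=\conv\{-\one,a^c\}. \]
The plane points $(a^0_i,a^1_i)$ are distinct, and no three are collinear. Indeed, if two of three share one coordinate, then they differ in the other, and the third does not share the first. Otherwise all six coordinates are algebraically independent. It follows that the coordinates vanish on distinct lines in the plane of $T$, and that $z(T)\le2$.

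For each $h\in L_c\cup\{m_c\}$, define a linear order $<_h$ on $\Z_N$ by decreasing $a^c_i$. Break the tie between $i\equiv c$ and $i+1$ by putting $i$ first if $h\in L_c\setminus S_i$, and $i+1$ first otherwise.

\begin{defn}\label{D:code}
The code $\C$ consists of the following words:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the words of $\C(T)$;
\item $\sigma\cup\{h\}$, where $h$ is auxiliary and $\sigma$ is an initial segment of $<_h$, possibly $\varnothing$ or $\Z_N$;
\item $\{m_0,m_1\}$, the words $\Z_N\cup\{l,m_c\}$ with $l\in L_c$, and the words $S\cup\{g_{1-c}\}$ with $\varnothing\ne S\subseteq S_j$ and $j\equiv c$.
\end{enumerate}
For nonempty $I\subseteq\Z_N$, let $\C_I$ be obtained from $\C$ by deleting the neurons in $\Z_N\setminus I$.
\end{defn}

Fix one point of $T$ in each open orthant that meets $T$. Let $\varepsilon$ be a margin for $T$, $T_0$ and $T_1$ that is smaller than the absolute value of every coordinate of these points and of $-\one,a^0,a^1$. Write $\rho_i(v)=v_{i+1}/v_i$.

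\begin{defn}
An \emph{$I$-frame} is a labelled family of vectors $q$, $p^j$ ($j\in\Z_N$) and $b^l$ ($l\in L_0\cup L_1$) in $\R^I$ with the following properties. On the coordinates in $I$, the vectors $q$ and $p^j$ are within $\varepsilon$ of $-\one$, and $b^l$ is within $\varepsilon$ of $a^c$ for $l\in L_c$. Whenever $i\equiv c$, $\{i,i+1\}\subseteq I$, $l\in L_c$ and $j$ carries $l$,
\begin{equation}\label{eq:frame}
\rho_i(q)<\rho_i(b^l),\qquad
\begin{cases}\rho_i(b^l)<\rho_i(p^j)&\text{if } l\notin S_i,\\ \rho_i(b^l)>\rho_i(p^j)&\text{if } l\in S_i.\end{cases}
\end{equation}
\end{defn}

To each auxiliary neuron we attach a subfamily of the frame:
\[ U_l=\{b^l\}\cup\{p^j\mid j\text{ carries }l\}\quad(l\in L_0\cup L_1),\qquad U_{m_c}=\{q\}\cup\{b^l\mid l\in L_c\}. \]
Extend the vectors of the frame by auxiliary coordinates as follows. The coordinate $g_c$ equals $\theta>0$ on $U_{g_c}$ and $-1$ elsewhere. Every other auxiliary coordinate $h$ equals $0$ on $U_h$ and takes arbitrary negative values elsewhere. The convex hull of the extended vectors is a \emph{polytope of the frame}.

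\begin{lem}\label{L:frame}
For every $I$-frame and all sufficiently small $\theta$, a polytope $P$ of the frame satisfies $\C(P)=\C_I$ and $z(P)=k$.
\end{lem}

\begin{proof}
Throughout the proof, words and orders on $\Z_N$ are restricted to $I$, and $\conv U_h$ is taken in $\R^I$.

\textbf{(1)} We first show that if $i<_hi'$, then no $v\in\conv U_h$ has $v_i\le0\le v_{i'}$. Let $h\in L_c\cup\{m_c\}$. If $a^c_i>a^c_{i'}$, then $T_c$ contains no such point, and the claim follows because $\conv U_h$ is within $\varepsilon$ of $T_c$.

For a tied pair $\{i,i+1\}$ with $i\equiv c$, condition \eqref{eq:frame} provides $\rho>0$ strictly separating the values of $\rho_i$ on the positive members of $U_h$ from its values on the negative members. The linear functional
\[ \rho v_i-v_{i+1}=v_i\,(\rho-\rho_i(v)) \]
is then positive on all of $U_h$ if $h\in L_c\setminus S_i$, and negative on all of $U_h$ otherwise. This proves the claim.

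Hence a point of $\conv U_h$ has at most one zero, and its completions are initial segments of $<_h$. Moving from a negative to a positive member of $U_h$, we see that every initial segment is the positive set of a zero-free point of $\conv U_h$.

\textbf{(2)} Next we show that $\C(P)\subseteq\C_I$ and $z(P)\le k$. Write $v\in P$ as a convex combination of the extended vectors, and let $\tau$ be the set of auxiliary neurons $h$ with $v_h\ge0$. The cycle part of $v$ is within $\varepsilon$ of $T$, so it has at most two zeros, and its completions are words of type (i). This settles the case $\tau=\varnothing$.

If $h\in\tau\setminus\{g_0,g_1\}$, all the weight lies on $U_h$. If $g_c\in\tau$, the weight outside $U_{g_c}$ is less than $\theta$. So for small $\theta$ the family $U_\tau=\bigcap_{h\in\tau}U_h$ is nonempty, and the cycle part of $v$ is within a margin of $\conv U_\tau$. If $\tau=\{h\}$, then by (1) the point $v$ has at most two zeros, and its completions have type (i) or (ii).

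If $|\tau|\ge2$, the condition $U_\tau\ne\varnothing$ leaves three possibilities.
\begin{itemize}[leftmargin=*]
\item $\tau=\{m_0,m_1\}$ and $U_\tau=\{q\}$. The cycle part of $v$ is negative.
\item $\tau=\{l,m_c\}$ with $l\in L_c$, and $U_\tau=\{b^l\}$. The cycle part is positive.
\item $\tau\subseteq S_j\cup\{g_{1-c}\}$ for some $j\equiv c$, and $U_\tau$ consists of vectors $p^{j'}$ with $j'\equiv c$. The cycle part is negative. If $|\tau\cap S_j|\ge2$, then all the weight is on such vectors, so $v_{g_{1-c}}=\theta>0$.
\end{itemize}
In each case $v$ has at most $k$ zeros, and its completions appear in Definition~\ref{D:code}. Since $p^j$ has $k$ zeros, $z(P)=k$.

\textbf{(3)} Finally we show that $\C_I\subseteq\C(P)$. The words of type (iii) are completions of $q$, $b^l$ and $p^j$.

Every word of type (i) is the positive set of a zero-free point in the convex hull of the frame. To see this, let the word be a completion of $x\in T$. If $x\in T_c$, it is an initial segment of $<_{g_c}$ or of $<_{m_c}$, since these orders break every tie in opposite ways; so (1) applies. Otherwise $x$ has no zeros, or it is an interior point of $T$ on one or two distinct zero lines. Either way the word comes from an open orthant that meets $T$. The point fixed in that orthant is within $\varepsilon$ of a convex combination of $q,b^{g_0},b^{g_1}$, and this combination has the same signs.

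Thus the cycle part of each word of type (i) or (ii) is the positive set of a zero-free point of $\conv U$, where $U$ is the whole frame or $U_h$, respectively. After a small perturbation, all members of $U$ have positive weight. We have $U\subseteq U_{g_c}$ only for a word of type (ii) with $h=g_c$. In all other cases the coordinate $g_c$ of the extended point is negative for small $\theta$. The auxiliary coordinates other than $g_0,g_1$ are nonpositive, and for type (ii) the coordinate $h$ is nonnegative. So the word is a completion of the extended point. There are finitely many words, so all sufficiently small $\theta$ work for all of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:two}.1]
Take $t>1$ close to $1$. Set $q=-\one$ and $p^j_{j+u}=-t^{2u}$ for $1\le u\le N$. For $l\in L_c$ and $i\equiv c$, set
\[ b^l_i=a^c_i,\qquad b^l_{i+1}=\begin{cases}t\,a^c_i&\text{if } l\notin S_i,\\ t^3a^c_i&\text{if } l\in S_i.\end{cases} \]
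We have $\rho_i(q)=1$ and $\rho_i(p^j)\le t^2$, with equality for $i\ne j$. By \eqref{eq:carry}, these vectors form a $\Z_N$-frame. Lemmas~\ref{L:frame} and~\ref{L:polytope} show that $\C$ is a stable hyperplane code with $s(\C)=k$.

The extended vectors $q$ and $p^j$ form a cycle obstruction with $m=m_0$ and $G=\varnothing$. Condition (a) is clear. For (b), let $i\ne j$ with $i\equiv c$, and use \eqref{eq:carry} to choose $l\in L_c\setminus S_i$ carried by $j$. By Definition~\ref{D:code}, a codeword containing an auxiliary neuron $h$ meets $\Z_N$ in an initial segment of $<_h$. Since $i<_li+1$, the set $J=\{l\}$ shows that $i$ precedes $i+1$ from $p^j$ to $b^l$. Since $i+1<_{m_c}i$, the set $J=\{m_c\}$ shows that $i+1$ precedes $i$ from $q$ to $b^l$. Theorem~\ref{T:cycle} gives $d(\C)\ge N$.
\end{proof}

Once the cycle is cut, all the vectors $p^j$ can be given the same cycle part. What remains can be encoded by squares of polynomials, as in the usual proof that cyclic polytopes are neighborly.

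\begin{proof}[Proof of Theorem~\ref{T:two}.2]
The distinguished neurons are those of the cycle. Let $I=\Z_N\setminus\{i_0\}$, and identify the auxiliary neurons with distinct integers. Take $t>1$ close to $1$, and set
\[ p^j=-\one,\qquad q_{i_0+u}=-t^{-u}\quad(1\le u\le N-1). \]
For $l\in L_c$ and $i\equiv c$, set
\[ b^l_i=a^c_i,\qquad b^l_{i+1}=a^c_i\Bigl(1+\eta-2\eta\prod_{h\in S_i}(l-h)^2\Bigr), \]
omitting the coordinate $i_0$. Whenever $\{i,i+1\}\subseteq I$, we have $\rho_i(p^j)=1$ and $\rho_i(q)=1/t$. For such $i\equiv c$, the ratio $\rho_i(b^l)$ equals $1+\eta$ if $l\in S_i$, and is at most $1-\eta$ otherwise. For small $\eta>0$ it exceeds $1/t$, and the vectors form an $I$-frame.

For each $c$, the vector $b^l$ is a polynomial of degree at most $2k$ in $l\in L_c$. Hence the frame spans a space of dimension at most $2(2k+1)+2$.

Let $H=R_0\cup R_1\cup\{m_0,m_1\}$. Extend each member $v$ of the frame by
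\[ v_h=-\prod_{h'\in H:\ v\in U_{h'}}(h-h')^2\qquad(h\in H). \]
This is zero if $v\in U_h$ and negative otherwise, as required. Each member lies in at most $k$ of the families $U_{h'}$ with $h'\in H$, so $v_h$ is a polynomial of degree at most $2k$ in $h$. The coordinates in $H$ therefore add at most $2k+1$ dimensions, and $g_0,g_1$ add at most two.

The resulting polytope has $\dim P\le6k+7$. For small $\theta$, Lemma~\ref{L:frame} gives $\C(P)=\C_I$ and $z(P)=k$. By Lemma~\ref{L:polytope}, $d(\C_I)\le7k+7$.
\end{proof}

\end{document}
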